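\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{Cov}}

\title{\bf The Dynamical Neyman-Pearson Lemma with an Unknown Alternative: Exact Second-Order Terms and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We test a H\"older Gibbs probability $\mu_0$ against a whole H\"older ball of Gibbs alternatives, using any test based on $n$ symbols. We determine how closely one test can approach the Neyman-Pearson decay rate of all the alternatives at once. Let $\theta$ be the H\"older parameter of the ball, $J_0$ the Jacobian of $\mu_0$, and $q$ the root of the pressure equation $P(q\log J_0)+2q\log\theta=0$. For a fixed test size, the least possible loss in the logarithm of the type II error has order $\sqrt n$, $\sqrt n\log n$ or $n^q$, according as $q<1/2$, $q=1/2$ or $q>1/2$. We prove exact asymptotics in all three cases. An explicit test, built from $\mu_0$ alone, attains these orders for every $\theta$. For exponentially small test sizes the loss follows a different power law, whose exponent we also find.

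\medskip
\noindent\textbf{Keywords:} Neyman-Pearson Lemma, Composite Hypotheses, Second-Order Asymptotics, Thermodynamic Formalism, Gibbs Probabilities, Renewal Theory.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 62C20, 62M07, 37D35.
\end{abstract}

\section{Introduction}

A string of $n$ symbols is observed, and one has to decide whether it came from a known stationary source $\mu_0$ or from another source $\mu_1$. When $\mu_1$ is known exactly, the likelihood ratio gives the best test. However, a source with infinite memory has infinitely many parameters, so it is natural to suppose that $\mu_1$ is known only approximately, or not at all. We ask how much power is lost for this reason.

Let $\Omega=\{1,\dots,d\}^{\mathbb N}$, $d\ge2$, with shift $\sigma$, and put $S_ng=\sum_{i<n}g\circ\sigma^i$. A word $w$ has length $|w|$ and defines a cylinder $[w]$ with indicator $\I_w$. We write $x|n$ for the first $n$ symbols of $x$, and $\var_kg$ for the largest oscillation of $g$ on a cylinder of length $k$. For $0<\theta<1$ let $|g|_\theta=\sup_{k\ge0}\theta^{-k}\var_kg$. A function is H\"older if this is finite for some $\theta$.

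A H\"older potential $A$ has pressure $P(A)$ and a unique equilibrium probability $\mu$, called a \emph{H\"older Gibbs probability}. Its \emph{Jacobian} $J_\mu$ is the positive H\"older function with $\sum_aJ_\mu(ax)=1$ whose logarithm is cohomologous to $A-P(A)$. See \cite{Bowen} and \cite{PP}. We denote entropy by $h(\mu)$, and relative entropy by
\[
D(\mu|\mu')=\int(\log J_\mu-\log J_{\mu'})\,d\mu .
\]

Theorem A of Ferreira, Lopes and Lopes \cite{FLL} concerns two known H\"older Gibbs probabilities $\mu_0,\mu_1$, with Jacobians $J_0,J_1$. It identifies $E^{NP}=D(\mu_0|\mu_1)$ as the best decay rate of the type II error within a class of threshold tests for $S_n\log(J_0/J_1)$. Denker, Lopes and Lopes \cite{DLL} found the exponential rates of the best tests among all those based on a finite sample. Finite-dimensional families of Gibbs probabilities are studied in \cite{DKLL}. For a known alternative there is a correction of order $\sqrt n$: see \cite{Str} for independent data, \cite{WH} for Markov chains and \cite{DPR} for more general dependent systems.

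Tests that do not use the alternative go back to Hoeffding \cite{Hoe}; see \cite{RA} for time series. The work closest to ours concerns their second-order terms for independent data, with finitely many alternatives \cite{HM} or on a finite alphabet \cite{Wat}, \cite{HRK}. There the alternatives form a finite-dimensional set and the correction always has order $\sqrt n$. Here they form an infinite-dimensional ball of processes with unbounded memory, and the order changes at a critical regularity.

We borrow several ideas. The expansion in Lemma \ref{cube} is dual to the formula for the Kantorovich distance on an ultrametric space (see \cite{Klo}). A division into three regimes is familiar for empirical measures \cite{Dud}, and our pressure equation also defines quantization dimensions \cite{LM}. Lemma \ref{gauss} adapts an interpolation used for spin glasses \cite{CH}. The packing argument of Section \ref{expo} is in the spirit of the lower bounds of universal coding \cite{Ris}.

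Section \ref{tests} sets up the problem and states Theorems A, B and C. Section \ref{prelim} collects estimates for Gibbs probabilities. Section \ref{dyn} constructs the universal test and treats the smooth and critical cases. Section \ref{rough} treats the rough case, and Section \ref{expo} treats exponentially small sizes. Section \ref{example} gives an example.

\section{Preliminaries on Hypotheses Tests}\label{tests}

Fix H\"older Gibbs probabilities $\mu_0,\mu_1$, possibly equal, and put $f=\log J_0-\log J_1$. Fix $\theta\in(0,1)$ and $R>0$. No relation between $\theta$ and the regularity of $J_0,J_1$ is assumed. Set
\[
\B=\{g:|g|_\theta\le R\},\qquad K=\frac{R(1-\theta)}{2\theta},
\]
and let $\mu^g$ be the equilibrium probability of $\log J_1+g$. For a nonempty $\HH\subset\B$ the hypotheses are
\begin{itemize}
\item[] $H_0$: the data have law $\mu_0$;
\item[] $H_1$: the data have law $\mu^g$ for some $g\in\HH$.
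\end{itemize}

A \emph{test} is a function $T$ of $x|n$ with values in $[0,1]$, giving the probability of accepting $H_0$. Its \emph{size} is $\int(1-T)\,d\mu_0$, and its \emph{type II error} at $\mu$ is $\int T\,d\mu$. We study the \emph{loss}
\begin{equation}\label{loss}
\Delta_n(\alpha,\HH)=\inf_{T\text{ of size}\,\le\alpha}\ \sup_{g\in\HH}\Big\{\log\int T\,d\mu^g+nD(\mu_0|\mu^g)\Big\}.
\end{equation}
It is the least $\Delta$ for which one test has type II error at most $e^{-nD(\mu_0|\mu^g)+\Delta}$ at every alternative. The setting of \cite{FLL} is $\HH=\{0\}$.

For a H\"older Gibbs probability $\mu$, let $q(\mu)\in(0,1)$ be the root of
\begin{equation}\label{bowen}
P(q\log J_\mu)+2q\log\theta=0 .
\end{equation}
The root is unique, since on $[0,1]$ the left side decreases strictly from $\log d$ to $2\log\theta$. Let $\mu^*$ be the equilibrium probability of $q(\mu)\log J_\mu$.

Let $G$ be the centered Gaussian field on H\"older functions with covariance $\lim_nn^{-1}\cov_{\mu_0}(S_n\varphi,S_n\varphi')$. Finally, put $\tau=-\log J_0-2\log\theta$. We call $\tau$ \emph{lattice} if it is cohomologous to a function with values in $\tau_0\mathbb Z$ for some $\tau_0>0$. In that case we take $\tau_0$ maximal.

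\medskip
\noindent{\bf Theorem A.} {\it Let $0<\alpha<1$ and $q=q(\mu_0)$.
\begin{itemize}
\item[(i)] If $q<1/2$, then for every nonempty $\HH\subset\B$,
\[
\frac{\Delta_n(\alpha,\HH)}{\sqrt n}\longrightarrow Q:=\inf\Big\{u:\ \mathbb P\Big(\sup_{g\in\HH}G(g-f)\le u\Big)\ge1-\alpha\Big\}.
\]
For $\HH=\B$ the supremum equals $K\sum_w\theta^{|w|}|G(\I_w)|-G(f)$.
\item[(ii)] If $q=1/2$, then $\kappa=\lim_k\theta^k\sum_{|w|=k}\sqrt{\mu_0[w]}$ exists in $(0,\infty)$, and
\[
\frac{\Delta_n(\alpha,\B)}{\sqrt n\,\log n}\longrightarrow\frac{K\kappa}{\sqrt{2\pi}\,h(\mu_0^*)} .
\]
\item[(iii)] If $q>1/2$, there is a continuous positive function $\Phi$, depending only on $\mu_0$ and $\theta$, such that
\[
\Delta_n(\alpha,\B)=(R^2n)^q\big(\Phi(\log(R^2n))+o(1)\big).
\]
The function $\Phi$ is constant if $\tau$ is not lattice, and $\tau_0$-periodic otherwise.
\end{itemize}}

Taking $\HH=\{0\}$ and $\theta$ small in (i) recovers the rate $E^{NP}$, its optimality among all tests, and the known Gaussian correction. In (ii) and (iii) the leading term depends neither on $\alpha$ nor on $\mu_1$, and it exceeds the order $\sqrt n$ however small the ball is.

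The same orders can be attained with no information about the alternative. Let $v_n=\sqrt n$, $\sqrt n\log n$, $n^{q}$ in cases (i), (ii), (iii) respectively.

\medskip
\noindent{\bf Theorem B.} {\it There are explicit tests $T_{n,\alpha}$ of size at most $\alpha$, depending only on $\mu_0$, $n$ and $\alpha$, with the following property. For all $\theta$ and $R$ there are $C$ and $n_0$ such that
\[
\log\int T_{n,\alpha}\,d\mu\le-nD(\mu_0|\mu)+C\big(v_n+\sqrt{n\log(1/\alpha)}\big)
\]
whenever $n\ge n_0$, $0<\alpha<1$, and $\mu$ is the equilibrium probability of $\log J_0+g$ with $|g|_\theta\le R$.}

\medskip
Every H\"older Gibbs probability has this form for some $\theta$ and $R$. By Theorem A with $\mu_1=\mu_0$, the order $v_n$ cannot be improved for any $\theta$.

Thresholds below $E^{NP}$ in \cite{FLL} correspond to exponentially small sizes $e^{-\gamma n}$. Assume $0<\gamma<\inf_{g\in\B}D(\mu^g|\mu_0)$. For each $g\in\B$ there is a unique $s_g\in(0,1)$ such that the equilibrium probability $\nu_g$ of $\log J_0+s_g(g-f)$ satisfies $D(\nu_g|\mu_0)=\gamma$. The best decay rate against the known alternative $\mu^g$ is then $E_\gamma(g)=D(\nu_g|\mu^g)$ (see \cite{DLL}). Define $\Delta_n^\gamma$ by \eqref{loss} with $\alpha=e^{-\gamma n}$, $\HH=\B$, and $E_\gamma(g)$ in place of $D(\mu_0|\mu^g)$.

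\medskip
\noindent{\bf Theorem C.} {\it Let $q_\gamma=\max_{g\in\B}q(\nu_g)$. Then, for large $n$,
\[
n^{q_\gamma-o(1)}\le\Delta^\gamma_n\le Cn^{q_\gamma}\log n .
\]}

Thus at exponentially small sizes the exponent is governed by the tilted probabilities $\nu_g$, and it has no transition at $1/2$. Theorem C gives only the exponent. We also have no closed formula for $\Phi$, and do not decide whether it is nonconstant in the lattice case.

\section{Preliminaries on Gibbs Probabilities}\label{prelim}

In this section $\mu$ is a H\"older Gibbs probability with expectation $\E$, and $q=q(\mu)$. We write
\[
p_w=\mu[w],\qquad r_w=\theta^{2|w|}p_w,\qquad Z_ng=S_ng-n\E g,\qquad b=\lceil\log^2n\rceil .
\]
The empty word is allowed. The positive constants $c,C$ may change from line to line.

We use the following standard facts \cite{Bowen}, \cite{PP}. The equilibrium probability $\mu_A$ of a H\"older potential $A$ satisfies
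\begin{equation}\label{gibbs}
\mu_A[x|n]\asymp\exp\big(S_nA(x)-nP(A)\big).
\end{equation}
There are $\eta,\rho\in(0,1)$ such that, for all words $u,v,w$, all symbols $a$ and all $j\ge0$,
\begin{gather}
p_{aw}/p_w,\ p_{wa}/p_w\in[\eta,1-\eta],\label{step}\\
p_{uwv}\,p_w=p_{uw}\,p_{wv}\exp O(\rho^{|w|}),\label{dist}\\
\big|\mu([u]\cap\sigma^{-|u|-j}[v])-p_up_v\big|\le C\rho^jp_up_v .\label{mix}
\end{gather}
Here \eqref{dist} is bounded distortion: $p_{uw}/p_w$ is the mean of $\exp S_{|u|}\log J_\mu(uy)$ over $y\in[w]$. The constants in \eqref{gibbs}--\eqref{mix} are uniform over bounded sets of potentials in a fixed H\"older space.

We also use a special case of the concentration inequality for Gibbs probabilities \cite{CG}. If a function $F$ of $x|n$ changes by at most $L$ when one symbol is changed, then
\begin{equation}\label{conc}
\mu\big(F-\E F>L\sqrt{C_0nu}\big)\le e^{-u}\qquad(u>0),
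\end{equation}
where $C_0$ depends only on $\mu$.

Let $\T(t)=\{w:tr_w\ge1\}$ and $N(t)=\#\T(t)$. For $t\ge1$ this is a finite tree. Its \emph{leaves} are the words $wa\notin\T(t)$ with $w\in\T(t)$. They form a set $\LL(t)$ whose cylinders partition $\Omega$. By \eqref{step}, a leaf has $r_w\asymp1/t$, and $|w|\asymp\log t$ if $t\ge2$. We denote by $g^{[t]}$ the conditional expectation of $g$ given this partition.

\begin{lemma}\label{count}
For $t\ge1$ we have $N(t)\asymp\#\LL(t)\asymp t^q$. Moreover:
\begin{itemize}
\item[(a)] if $q<1/2$, then $\sum_w\sqrt{r_w}<\infty$;
\item[(b)] if $q>1/2$, then $\sum_{tr_w\ge M}\sqrt{tr_w}\le CM^{1/2-q}t^q$ for all $M>0$;
\item[(c)] if $q=1/2$, then $\kappa=\lim_k\sum_{|w|=k}\sqrt{r_w}$ exists in $(0,\infty)$, and
\[
\sum_{w\in\T(t)}\sqrt{r_w}=\Big(\frac{\kappa}{2h(\mu^*)}+o(1)\Big)\log t .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{gibbs} and \eqref{bowen}, $\mu^*[w]\asymp r_w^q$. Summing over the leaves gives $\#\LL(t)\asymp t^q$, and $\#\LL(t)=(d-1)N(t)+1$. Parts (a) and (b) follow by summing over dyadic ranges of $r_w$.

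For (c), the sums over $|w|=k$ are bounded above and below because $\sqrt{r_w}\asymp\mu^*[w]$. Let $\mathsf L$ be the transfer operator of $\frac12\log J_\mu+\log\theta$, a potential of pressure zero. Choose points $y_v\in[v]$. Bounded distortion gives, for $k\ge j$,
\[
\sum_{|w|=k}\sqrt{r_w}=e^{O(\rho^j)}\sum_{|v|=j}\sqrt{r_v}\,(\mathsf L^{k-j}1)(y_v).
\]
The last sum converges as $k\to\infty$ by the Ruelle-Perron-Frobenius theorem. Since $j$ is arbitrary, $\kappa$ exists.

By the Shannon-McMillan theorem, $-k^{-1}\log r_{x|k}\to2h(\mu^*)$ in $\mu^*$-probability. Put $k_t=\log t/(2h(\mu^*))$ and fix $\delta>0$. As $k\to\infty$, the words of length $k$ in $\T(t)$ therefore contribute $\kappa+o(1)$ if $k\le(1-\delta)k_t$, and $o(1)$ if $k\ge(1+\delta)k_t$. There are no such words with $k>C\log t$.
\end{proof}

\begin{lemma}\label{cube}
A function $g$ belongs to $\B$ if and only if
\[
g=\mathrm{const}+K\sum_{|w|\ge1}\theta^{|w|}\eps_w\I_w\qquad\text{with all }|\eps_w|\le1 .
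\]
\end{lemma}

\begin{proof}
Such a series has $\var_k\le2K\sum_{j>k}\theta^j=R\theta^k$. Conversely, for $g\in\B$ choose inductively closed intervals $I_w\supset g([w])$ of length $R\theta^{|w|}$, with $I_{wa}\subset I_w$. The midpoints of $I_{wa}$ and $I_w$ differ by at most $K\theta^{|w|+1}$, and the midpoint of $I_{x|k}$ tends to $g(x)$.
\end{proof}

The next lemma controls the part of $g$ that is too fine to be estimated from $n$ symbols.

\begin{lemma}\label{fine}
There is $C$, depending only on $\mu$ and $\theta$, such that for $M,R>0$, $n\ge n_0(M,R)$ and $|g|_\theta\le R$,
\[
\log\E\exp S_n\big(g-g^{[Mn]}\big)\le CR^2M^{q-1}n^q .
\]
\end{lemma}

\begin{proof}
Put $t=Mn$ and $\varphi=g-g^{[t]}$. Replace $g$ by its conditional expectation given $x|b$. This preserves $g^{[t]}$ and the bound on $|g|_\theta$, and changes $S_n\varphi$ by at most $nR\theta^b=o(1)$. Define $\Lambda=R\theta^{|w|}$ on $[w]$, for $w\in\LL(t)$. Then $|\varphi|\le\Lambda\le n^{-c}$, and $\E\Lambda^2\le CR^2t^{q-1}$ by Lemma \ref{count}.

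Fix $j\ge1$, and partition $\Omega$ into the cylinders $[uw]$ with $|u|=j$ and $w\in\LL(t)$. Since $r_{uw}\le\theta^{2j}/t$, some leaf $w_0$ is a prefix of $uw$, and \eqref{step} gives $|uw|-|w_0|\ge cj-1$. Hence $\varphi$ oscillates on $[uw]$ by at most $C\theta^{cj}\Lambda$. Also, $\varphi$ has mean zero on $[w]$. By \eqref{dist}, the mean of $\varphi\circ\sigma^j$ on $[uw]$ is therefore $O(\rho^{|w|})\,\Lambda\circ\sigma^j$. These two facts and the Cauchy-Schwarz inequality give
\[
|\E(\varphi\cdot\varphi\circ\sigma^j)|\le C(\theta^{cj}+n^{-c})\,\E\Lambda^2 .
\]

Split $S_n\varphi$ into sums $B_i$ of $2b$ consecutive terms, the last possibly shorter. Then $\E B_i=0$, $\E B_i^2\le Cb\,\E\Lambda^2$ and $|2B_i|\le1$. So $\E e^{2B_i}\le\exp(Cb\,\E\Lambda^2)$. The $B_i$ with $i$ of a given parity depend on blocks of symbols separated by gaps of length at least $b$. By Cauchy-Schwarz and \eqref{mix},
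\[
\E e^{S_n\varphi}\le(1+C\rho^b)^n\exp(Cn\,\E\Lambda^2),
\]
and $n\rho^b\to0$.
\end{proof}

The constants in this lemma, and in $N(t)\asymp t^q$, are uniform when $\log J_\mu$ ranges over a bounded set in a H\"older space.

For a family $X=(X_\omega)$ of centered random variables and a finitely supported probability $\varpi$ on its index set, define
\[
\Psi_\varpi(X)=\E\log\sum_\omega\varpi_\omega e^{X_\omega},\qquad\Psi(X)=\sup_\varpi\Psi_\varpi(X).
\]
The functional $\Psi$ is nonnegative and convex, and
\begin{equation}\label{psi}
\Psi(X)\le\sup_\omega\log\E e^{X_\omega},\qquad|\Psi(X+Y)-\Psi(X)|\le\E\sup_\omega|Y_\omega| .
\end{equation}
If $X$ and $Y$ are independent, then on the product of their index sets
\begin{equation}\label{add}
\Psi\big((X_\omega+Y_{\omega'})_{\omega,\omega'}\big)=\Psi(X)+\Psi(Y).
\end{equation}
Product probabilities give ``$\ge$''. For ``$\le$'', factor $\sum\varpi_{\omega\omega'}e^{X_\omega+Y_{\omega'}}$ as $(\sum\varpi_{\omega\omega'}e^{X_\omega})(\sum\varpi^X_{\omega'}e^{Y_{\omega'}})$, where the probability $\varpi^X$ depends only on $X$, and condition on $X$.

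\begin{lemma}\label{gauss}
Let $\varphi_\omega$ be centered functions of $x|b$ with $|\varphi_\omega|\le\Lambda\le1$, and let $X_\omega=S_n\varphi_\omega$. Let $X'$ be a centered Gaussian family with the same index set. Then, uniformly in these data and in $\varpi$,
\begin{align*}
|\Psi_\varpi(X)-\Psi_\varpi(X')|\le{}&\sup_{\omega,\omega'}|\cov(X_\omega,X_{\omega'})-\cov(X'_\omega,X'_{\omega'})|\\
&+Cnb^2\|\Lambda\|_\infty\E\Lambda^2+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $F(y)=\log\sum\varpi_\omega e^{y_\omega}$. The absolute values of its partial derivatives of orders $1,2,3$ have sums at most $1,2,6$. Take $X'$ independent of $X$, and put $W=\sqrt sX+\sqrt{1-s}X'$. Gaussian integration by parts gives
\begin{equation}\label{interp}
\frac d{ds}\E F(W)=\frac{\E[X\cdot\nabla F(W)]}{2\sqrt s}-\frac12\sum_{\omega,\omega'}\cov(X'_\omega,X'_{\omega'})\,\E\partial_{\omega\omega'}F(W).
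\end{equation}
For $0\le i<n$ let $\xi_i=(\varphi_\omega\circ\sigma^i)_\omega$, $U_i=\sum_{|j-i|<2b}\xi_j$ and $V_i=\sum_{|j-i|<4b}\xi_j$. With supremum norms on vectors, Taylor's formula gives
\[
\xi_i\cdot\nabla F(W)=\xi_i\cdot\nabla F(W-\sqrt sU_i)+\sqrt s\,\xi_i\cdot\nabla^2F(W-\sqrt sV_i)U_i+O\big(\sqrt s\,|\xi_i||U_i|\,b\|\Lambda\|_\infty\big).
\]
Gaps of length at least $b$ separate the symbols determining $\xi_i$ from those determining $X-U_i$. The same holds for $(\xi_i,U_i)$ and $X-V_i$. By \eqref{mix}, the first term has mean $O(\rho^b)$, and the mean of the second factorizes up to $O(b\rho^b)$. After factorizing, we replace $W-\sqrt sV_i$ by $W$. Since $\E|\xi_i||U_i|\le4b\,\E\Lambda^2$, this replacement and the remainder together cost $O(\sqrt s\,b^2\|\Lambda\|_\infty\E\Lambda^2)$.

Finally, $\sum_i\E\xi_{i,\omega}U_{i,\omega'}=\cov(X_\omega,X_{\omega'})+O(n\rho^b)$ by \eqref{mix}. Sum over $i$, insert the result in \eqref{interp} and integrate over $s\in(0,1)$, noting that $nb\rho^b\to0$.
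\end{proof}

\begin{lemma}\label{abs}
For all $w$ we have $\E(Z_n\I_w)^2\le Cnp_w$. If $q\ge1/2$ and $M\ge1$ is fixed, then
\[
\sum_{w\in\T(n/M)}\theta^{|w|}\E|Z_n\I_w|=\big(\sqrt{2/\pi}+o(1)\big)\sum_{w\in\T(n/M)}\sqrt{nr_w}.
\]
\end{lemma}

\begin{proof}
For nonempty $w$, let $\mathrm{per}(w)\le|w|$ be the least $j\ge1$ with $[w]\cap\sigma^{-j}[w]\ne\emptyset$. For $j<|w|$ this intersection has measure at most $(1-\eta)^jp_w$. For $j\ge|w|$ we use \eqref{mix}. After enlarging $\rho$, this gives
\[
\Big|\frac{\E(Z_n\I_w)^2}{np_w}-1\Big|\le C\big((1-\eta)^{\mathrm{per}(w)}+|w|p_w\big)\le C\rho^{\mathrm{per}(w)} .
\]

If $w\in\T(n)$, then $|w|\le b$ and $np_w\ge\max(\theta^{-2|w|},n\eta^{|w|})\ge n^c$. Fix $\lambda>0$. Apply Lemma \ref{gauss} to the two functions $\pm\lambda(\I_w-p_w)/\sqrt{np_w}$, with equal weights, taking for $X'$ the multiples $\pm\lambda$ of a standard normal variable. Since $|y|-\log2\le\log\cosh y\le|y|$,
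\[
\Big|\frac{\E|Z_n\I_w|}{\sqrt{np_w}}-\sqrt{2/\pi}\Big|\le\frac{\log2}\lambda+C\lambda\rho^{\mathrm{per}(w)}+o(1).
\]
For $\mathrm{per}(w)\ge\ell$ and $\lambda=\rho^{-\ell/2}$, this is at most $C\rho^{\ell/2}+o(1)$. There are at most $\ell d^\ell$ words of each length with smaller period. They contribute $O_\ell(\sqrt n)$ to both sums, which is negligible by Lemma \ref{count}. Let $\ell\to\infty$.
\end{proof}

\section{A Universal Dynamical Hypotheses Test}\label{dyn}

In this section and the next, the notation of Section \ref{prelim} refers to $\mu=\mu_0$. Let $\bar Z_ng$ be the value of $Z_ng$ at the point $(x|n)1^\infty$. It differs from $Z_ng$ by at most $\sum_k\var_kg$, and it changes by at most this amount when one symbol is changed.

We have $D(\mu_0|\mu^g)=P(\log J_1+g)+\E(f-g)$. So the pressure cancels when we apply \eqref{gibbs}, and uniformly in $T$ and $g\in\B$,
\begin{equation}\label{change}
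e^{nD(\mu_0|\mu^g)}\int T\,d\mu^g\asymp\E\big[Te^{Z_n(g-f)}\big].
\end{equation}

For $1\le j\le k\le n$, the \emph{shell} $(k,j)$ is the set of words of length $k$ with $\eta^j\le p_w<\eta^{j-1}$. Every word of length $k$ lies in one of these shells. Let $W_{k,j}$ be the sum of $|\bar Z_n\I_w|$ over the shell. The test $T_{n,\alpha}$ accepts $H_0$ exactly when
\begin{equation}\label{test}
W_{k,j}\le\E W_{k,j}+2k\sqrt{C_0n\big(2k+\log(1/\alpha)\big)}\qquad\text{for all }1\le j\le k\le n .
\end{equation}

\begin{proof}[Proof of Theorem B]
Changing one symbol changes $W_{k,j}$ by at most $2k$. By \eqref{conc}, the size is at most $\alpha\sum_kke^{-2k}\le\alpha$.

Let $g\in\B$. By Lemma \ref{cube}, $g^{[n]}$ is a constant plus $\sum c_w\I_w$, summed over $\T(n)\cup\LL(n)$. Here $|c_w|\le K\theta^{|w|}$ on $\T(n)$, and $|c_w|\le K\theta^{|w|}/(1-\theta)$ on $\LL(n)$. Consider the shells that meet $\T(n)\cup\LL(n)$ but are not contained in $\T(n)$. All their words have $nr_w\asymp1$. There are $O(n^q)$ such words, and each has $\theta^{|w|}\E|Z_n\I_w|=O(1)$. Summing \eqref{test} over the shells, we find that on the acceptance region
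\[
Z_ng^{[n]}\le A_n+Cn^q+C\sqrt{n\log(e/\alpha)},\qquad A_n:=K\sum_{w\in\T(n)}\theta^{|w|}\E|Z_n\I_w| .
\]
Lemma \ref{fine} now gives
\begin{equation}\label{upper}
\sup_{g\in\B}\log\E\big[T_{n,\alpha}e^{Z_ng}\big]\le A_n+Cn^q+C\sqrt{n\log(e/\alpha)} .
\end{equation}
By Lemmas \ref{count} and \ref{abs}, $A_n=O(v_n)$. It remains to apply \eqref{change} with $\mu_1=\mu_0$.
\end{proof}

\subsection{The Optimality Property}

Put $\Psi_n=\Psi\big((Z_ng)_{g\in\B}\big)$. This quantity involves neither $\mu_1$ nor $\alpha$.

\begin{prop}\label{red}
For fixed $\alpha\in(0,1)$, $\Delta_n(\alpha,\B)=\Psi_n+O(\sqrt n)$.
\end{prop}

\begin{proof}
The tests of size at most $\alpha$ form a compact convex set. By \eqref{change} and the minimax theorem,
\[
e^{\Delta_n(\alpha,\B)}\asymp\sup_\varpi\inf_T\E[Te^{F_\varpi}],\qquad F_\varpi=\log\sum_g\varpi_ge^{\bar Z_n(g-f)} .
\]
By \eqref{conc} there is $C$, independent of $\varpi$, such that the event $|F_\varpi-\E F_\varpi|\le C\sqrt n$ fails with probability at most $\min\{\alpha,(1-\alpha)/2\}$. Its indicator is an admissible test, and every admissible test has integral at least $(1-\alpha)/2$ over it. Hence $\log\inf_T\E[Te^{F_\varpi}]=\E F_\varpi+O(\sqrt n)$. Since $\E\bar Z_nf=O(1)$, we have $\sup_\varpi\E F_\varpi=\Psi_n+O(1)$.
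\end{proof}

The proposition with $\mu_1=\mu_0$, together with \eqref{upper}, gives
\begin{equation}\label{up2}
\Psi_n\le A_n+O(n^q+\sqrt n).
\end{equation}
For a lower bound, let $\varpi$ choose independent uniform signs $\eps_w$ in Lemma \ref{cube} for the nonempty $w\in\T(n/M)$, with the other $\eps_w$ zero. Then $\sum\varpi_ge^{Z_ng}=\prod_w\cosh(K\theta^{|w|}Z_n\I_w)$, so
\begin{equation}\label{low}
\Psi_n\ge K\sum_{w\in\T(n/M)}\theta^{|w|}\E|Z_n\I_w|-N(n/M)\log2 .
\end{equation}

\begin{proof}[Proof of Theorem A(ii)]
For $q=1/2$, \eqref{up2} and \eqref{low} with $M=1$ give $\Psi_n=A_n+O(\sqrt n)$. Apply Proposition \ref{red}, Lemma \ref{abs} and Lemma \ref{count}(c).
\end{proof}

For $q>1/2$, Lemma \ref{abs} shows that the right side of \eqref{low} is eventually at least $(K\sqrt{M/2}-\log2)N(n/M)$. Taking $M$ large and using \eqref{up2}, we obtain, for every $R>0$,
\begin{equation}\label{order}
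\Psi_n\asymp n^q\qquad(q>1/2).
\end{equation}

\begin{proof}[Proof of Theorem A(i)]
By Lemma \ref{abs}, $\theta^{|w|}\|Z_n\I_w\|_2/\sqrt n\le C\sqrt{r_w}$, which is summable. Together with the central limit theorem for H\"older functions, this shows that
\[
n^{-1/2}\big(Z_nf,(\theta^{|w|}Z_n\I_w)_w\big)\Longrightarrow\big(G(f),(\theta^{|w|}G(\I_w))_w\big)\quad\text{in }\R\times\ell^1 .
\]
It also shows that $G(g)=K\sum\theta^{|w|}\eps_wG(\I_w)$ almost surely, for a fixed representation of each $g\in\B$. We use this version of $G$. Then $V=\sup_{\HH}G(g-f)$ is a Lipschitz function of the Gaussian vector above, and $V_n=n^{-1/2}\sup_\HH\bar Z_n(g-f)$ converges to $V$ in law. The formula for $\HH=\B$ follows from Lemma \ref{cube}.

The support of a Gaussian measure is connected, so the support of the law of $V$ is an interval. Thus, for every $\delta>0$,
\[
\mathbb P(V<Q+\delta)>1-\alpha,\qquad\mathbb P(V>Q-\delta)>\alpha .
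\]
By the first inequality, the test that accepts when $V_n<Q+\delta$ eventually has size at most $\alpha$. By \eqref{change}, $\Delta_n\le(Q+\delta)\sqrt n+O(1)$.

By separability, the second inequality persists when $\HH$ is replaced by a suitable finite subset $\HH'$. So, for large $n$, every test of size at most $\alpha$ has integral at least $c$ over the event $\max_{\HH'}Z_n(g-f)>(Q-\delta)\sqrt n$. Hence $\sum_{g\in\HH'}\E[Te^{Z_n(g-f)}]\ge ce^{(Q-\delta)\sqrt n}$, and $\Delta_n\ge(Q-\delta)\sqrt n-O(1)$.
\end{proof}

\section{The Min-Max Loss for Rough Alternatives}\label{rough}

We prove Theorem A(iii). Let $q>1/2$, $t=R^2n$ and $X=(Z_ng)_{g\in\B}$, which we index by the coefficients $\eps=(\eps_w)$ of Lemma \ref{cube}. By Proposition \ref{red} it suffices to study $\Psi_n=\Psi(X)$. The difficulty is that the counts of overlapping words are correlated. We cut the set of words into classes that become independent and differ only by a scale factor, and we count these classes with a renewal theorem.

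Let $g_w=\I_w\big(\E(g\mid x|(|w|+1))-\E(g\mid x||w|)\big)$ be the martingale difference of $g$ at $w$. Then $g-\E g=\sum_wg_w$ and $g-g^{[s]}=\sum_{w\notin\T(s)}g_w$. Moreover $g_w=\beta_w\cdot\psi_w$, for the $\R^d$-valued quantities
\[
\psi_w=\Big(\I_{wa}-\frac{p_{wa}}{p_w}\I_w\Big)_a,\qquad\beta_w=\Big(K\sum_y\theta^{|way|}\eps_{way}\frac{p_{way}}{p_{wa}}\Big)_a ,
\]
where $y$ runs over all words. By the definition and Lemma \ref{abs},
\begin{equation}\label{sizes}
|\beta_w|\le CR\theta^{|w|},\qquad R\theta^{|w|}\E|S_n\psi_w|\le C\sqrt{tr_w}.
\end{equation}

\medskip\noindent{\bf Step 1: only the words with $tr_w\asymp1$ matter.}
Fix a large $M$. Let $\chi$ be continuous, equal to $1$ on $[1/M,M]$, zero outside $[1/(2M),2M]$, and affine on the two remaining intervals. Write
\[
X=X^M+U+Y,\qquad X^M=\sum_w\chi(tr_w)S_ng_w,
\]
where $U$ collects the remaining terms with $tr_w>M$, and $Y$ those with $tr_w<1/M$. By \eqref{sizes} and Lemma \ref{count}(b), $\E\sup|U|\le CM^{1/2-q}t^q$.

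The family $Y$ is the average of $S_n(g-g^{[t/s]})$ over $s$ uniform in $[1/(2M),1/M]$. By Lemma \ref{fine}, \eqref{psi} and convexity, $\Psi(\lambda Y)\le C\lambda^2M^{q-1}t^q$ for each fixed real $\lambda$ and large $n$. By \eqref{order}, both $\Psi(2X)$ and $\Psi(2X-2Y)\le\frac12\Psi(4X)+\frac12\Psi(-4Y)$ are then at most $Ct^q$. Put $\delta=M^{(q-1)/2}$ and apply convexity to
\[
V\pm Y=(1-2\delta)V+\delta(2V)+\delta(\pm Y/\delta),\qquad V\in\{X,X-Y\}.
\]
This gives $|\Psi(X)-\Psi(X-Y)|\le C\delta t^q$. Therefore
\begin{equation}\label{window}
\limsup_nt^{-q}|\Psi_n-\Psi(X^M)|\le CM^{-c}.
\end{equation}

Let $\W=\{w:1/(4M)\le tr_w\le4M\}$. This set has at most $C_Mt^q$ words, each of length comparable to $\log n$. If one of them is a prefix or a suffix of another, their lengths differ by at most $C_M$.

\medskip\noindent{\bf Step 2: cores.}
Let $\ell$ be large compared with $C_M$, and put $\m=1^{2\ell}$. We write $o_\ell(1)$ for quantities that tend to $0$ as $\ell\to\infty$ with $M$ fixed, uniformly in $n$.

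A word containing $\m$ factors uniquely as $w=uzv$, where the \emph{core} $z$ runs from the start of the first occurrence of $\m$ to the end of the last. The cores are the words that begin and end with $\m$. The possible pairs $(u,v)$ do not depend on $z$: the condition is that $u\m$ and $\m v$ each contain $\m$ only once.

Call $w$ \emph{good} if it contains $\m$ and neither begins nor ends with $1^\ell$. This depends only on $(u,v)$. Adding at most $\ell$ symbols at either end of a good word does not change its core.

The $\mu_0^*$-probability that $x|k$ avoids $\m$ decays exponentially in $k$, and $\mu_0^*[u]\asymp r_u^q$. So there is $q'\in(0,q)$, depending on $\ell$, with
\begin{equation}\label{avoid}
\sum_{u\text{ avoiding }\m}r_u^{q'}<\infty .
\end{equation}
Thus only $o(t^q)$ words of $\W$ avoid $\m$. At most $2N(4Mt\theta^{2\ell})$ of them begin or end with $1^\ell$. Hence all but $(o_\ell(1)+o(1))t^q$ words of $\W$ are good.

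Let $\tau'=\tau$ if $\tau$ is not lattice. Otherwise write $\tau=\tau'+\zeta-\zeta\circ\sigma$, with $\zeta$ continuous and $\tau'$ taking values in $\tau_0\mathbb Z$. For $w=uzv$ define
\[
\hat r_z=r_\m\exp\big(-S_{|z|-2\ell}\,\tau'(z1^\infty)\big),\qquad\hat r_w=\hat r_z\,\frac{r_{u\m}}{r_\m}\,\frac{r_{\m v}}{r_\m},\qquad\hat p_w=\theta^{-2|w|}\hat r_w .
\]
Both $z1^\infty$ and $1^\infty$ lie in $[\m]$, so $\zeta(z1^\infty)-\zeta(1^\infty)=o_\ell(1)$. Bounded distortion then gives $\hat r_w/r_w=1+o_\ell(1)$, uniformly in $w$. For good $w=uzv$ put
\[
\hat\beta_w=\Big(K\sum_{|y|<\ell}\theta^{|way|}\eps_{way}\frac{p_{\m vay}}{p_{\m va}}\Big)_a,\qquad\hat X=\sum_{w\text{ good}}\chi(t\hat r_w)\,\hat\beta_w\cdot S_n\psi_w .
\]
Only words of $\W$ contribute to $\hat X$. By \eqref{dist}, $|\hat\beta_w-\beta_w|=o_\ell(1)R\theta^{|w|}$. So \eqref{psi} and \eqref{sizes} give
\begin{equation}\label{hat}
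|\Psi(X^M)-\Psi(\hat X)|\le(o_\ell(1)+o(1))\,t^q .
\end{equation}
Note that $\hat\beta_w$ involves only coefficients $\eps_{w'}$ for which $w'$ has the same core as $w$.

\medskip\noindent{\bf Step 3: independent Gaussian families.}
Call two words \emph{related} if one is a suffix of the other, and write $w\vee w'$ for the longer one. Two good words $uzv$ and $u'z'v'$ of $\W$ are related exactly when $(z,v)=(z',v')$ and $u,u'$ are related. Let $\Gamma_w$ be the covariance matrix of $(\I_{wa})_a$ under $\mu_0(\cdot\mid[w])$.

Take centered jointly Gaussian vectors $\xi_w\in\R^d$, indexed by the good words $w=uzv$ and independent for different pairs $(z,v)$. For $w=uzv$ and $w'=u'zv$ we require
\[
\cov(\xi_w,\xi_{w'})=n\,\hat p_{w\vee w'}\Gamma_{\m v}\quad\text{if $u,u'$ are related},
\]
and zero covariance otherwise. Such vectors exist, because the kernel $p_{(u\vee u')\m}\I\{u,u'\text{ related}\}$ is the Gram matrix of the events that $u\m$ ends at a given position. Put
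\[
X'=\sum_zX^{(z)},\qquad X^{(z)}=\sum_{w\text{ good with core }z}\chi(t\hat r_w)\,\hat\beta_w\cdot\xi_w .
\]

We compare $\hat X$ and $X'$ by Lemma \ref{gauss}, with $\Lambda=CR\sum_{w\in\W}\theta^{|w|}\I_w$. A point lies in at most $C_M$ of these cylinders, so $\|\Lambda\|_\infty\le n^{-c}$ and $n\E\Lambda^2\le C_Mt^q$. Expand a covariance of $\hat X$ into terms $\E[\psi_w\circ\sigma^i\,(\psi_{w'}\circ\sigma^{i'})^\top]$, multiplied by their coefficients. There are three kinds of terms.
\begin{itemize}
\item The terms with $|i-i'|\ge2b$ total $o(1)$, by \eqref{mix}.
\item Suppose $|i-i'|<2b$ and $i+|w|\ne i'+|w'|$, say $i+|w|<i'+|w'|$. Condition on the first $i'+|w'|$ symbols. This fixes $\psi_w\circ\sigma^i$. By \eqref{dist}, the conditional mean of $\psi_{w'}\circ\sigma^{i'}$ is $O(n^{-c})\I_{w'}\circ\sigma^{i'}$. These terms total $O(bn^{1-c}\E\Lambda^2)=o(t^q)$.
\item If $i+|w|=i'+|w'|$, the term equals $p_{w\vee w'}\Gamma_{w\vee w'}$ for related $w,w'$, and zero otherwise. For each related pair there are $n-O_M(1)$ such $(i,i')$.
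\end{itemize}
There are at most $C_Mt^q$ related pairs. For each, $\hat p_{w\vee w'}/p_{w\vee w'}=1+o_\ell(1)$ and $\Gamma_{w\vee w'}-\Gamma_{\m v}=o_\ell(1)$, while $nR^2\theta^{|w|+|w'|}p_{w\vee w'}\le C_M$. So the covariances of $\hat X$ and $X'$ differ by at most $(o_\ell(1)+o(1))t^q$, and
\begin{equation}\label{gs}
|\Psi(\hat X)-\Psi(X')|\le(o_\ell(1)+o(1))\,t^q .
\end{equation}

The families $X^{(z)}$ are independent, and they involve disjoint sets of coefficients. Relabel $\eps_{uzv}$ by $(u,v)$. Since $R\theta^{|z|}\sqrt{n\hat p_z}=\sqrt{t\hat r_z}$, the law of $X^{(z)}$ then depends on $z,n,R$ only through $s=t\hat r_z$. By \eqref{add},
\begin{equation}\label{sum}
\Psi(X')=\sum_z\Theta(t\hat r_z)
\end{equation}
for a function $\Theta\ge0$ that depends only on $\mu_0,\theta,M,\ell$. It vanishes for $s\le1/(2M)$. It is continuous by \eqref{psi}, because for bounded $s$ only finitely many $(u,v)$ contribute. Each contributing pair adds at most $C_M$ to $\E\sup|X^{(z)}|$ and satisfies $sr_ur_v\ge c/M$. So \eqref{avoid} gives
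\begin{equation}\label{growth}
\Theta(s)\le C_{M,\ell}\,s^{q'} .
\end{equation}

\medskip\noindent{\bf Step 4: counting the cores.}
The number of cores with $\hat r_z\ge r_\m e^{-y}$ is
\[
\mathcal N(y)=\sum_{k\ge0}\ \sum_{\sigma^kx=1^\infty}\I_\m(x)\,\I\{S_k\tau'(x)\le y\}.
\]
The function $\tau'$ is H\"older and cohomologous to a positive function, and $P(-q\tau')=0$. Lalley's renewal theorem \cite[Theorems 1 and 2]{Lal} (see also \cite{Kom}) applies to such sums. It states that $\mathcal N(y)=(C+o(1))e^{qy}$ if $\tau'$ is not lattice. If $\tau'$ takes values in $\tau_0\mathbb Z$ with $\tau_0$ maximal, the same holds as $y\to\infty$ along $\tau_0\mathbb Z$.

By \eqref{growth} and dyadic summation, the cores with $t\hat r_z\ge S$ contribute at most $C_{M,\ell}S^{q'-q}t^q$ to \eqref{sum}. For the other cores we use the renewal theorem and the continuity of $\Theta$. Letting $S\to\infty$, we get
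\[
t^{-q}\Psi(X')=\Phi_{M,\ell}(\log t)+o(1).
\]
Here $\Phi_{M,\ell}(y)$ is a constant multiple of
\[
\int_0^\infty\Theta(s)s^{-q-1}ds\qquad\text{or}\qquad\sum_{j\in\mathbb Z}e^{-q(y-j\tau_0)}\,\Theta\big(r_\m e^{y-j\tau_0}\big),
\]
in the nonlattice and lattice cases respectively. It does not depend on $R$, and it is constant, respectively continuous and $\tau_0$-periodic.

Combining this with \eqref{window}, \eqref{hat} and \eqref{gs},
\[
\limsup_n\big|t^{-q}\Psi_n-\Phi_{M,\ell}(\log t)\big|\le CM^{-c}+o_\ell(1).
\]
The sequence $\log(R^2n)$ accumulates at every point modulo any period. So the uniform distance between two of the functions $\Phi_{M,\ell}$ is at most the sum of their two bounds. They therefore converge uniformly to a function $\Phi$ when $M\to\infty$ and $\ell$ grows sufficiently fast with $M$, and $t^{-q}\Psi_n-\Phi(\log t)\to0$. By \eqref{order}, $\Phi$ is positive. This proves Theorem A(iii). \qed

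\section{Tests of Exponentially Small Size}\label{expo}

We prove Theorem C. Adding a constant to $g$ changes nothing, so we may regard $\B$ as bounded. It is then compact in the H\"older space of any parameter larger than $\theta$.

Put $P_g(s)=P(\log J_0+s(g-f))$. Since $\mu^g\ne\mu_0$, the function $g-f$ is not cohomologous to a constant. Analyticity of the pressure and compactness give $c\le P_g''\le C$ on $[0,1]$. At $s=s_g$,
\[
\gamma=sP_g'(s)-P_g(s),\qquad E_\gamma(g)=P_g(1)-P_g(s)-(1-s)P_g'(s).
\]
It follows that $s_g$ and $q(\nu_g)$ are continuous in $(g,\gamma)$, and that $s_g$ stays in a compact subset of $(0,1)$. Also, near the given $\gamma$,
\begin{equation}\label{slope}
\frac{\partial}{\partial\gamma}E_\gamma(g)=-\frac{1-s_g}{s_g}\le-c .
\end{equation}
For a word $x$ put $Y_g(x)=S_{|x|}(g-f)(x1^\infty)-|x|P_g'(s_g)$. By \eqref{gibbs}, for $|x|=n$,
\begin{equation}\label{tilt}
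\mu_0[x]\asymp e^{-n\gamma-s_gY_g(x)}\nu_g[x],\qquad\mu^g[x]\asymp e^{-nE_\gamma(g)+(1-s_g)Y_g(x)}\nu_g[x].
\end{equation}

\medskip\noindent{\bf The upper bound.}
For each $g$, form the tree $\T(n)$ and the function $g^{[n]}$ with respect to $\nu_g$. The tree has at most $Cn^{q_\gamma}$ leaves. Round the values of $g^{[n]}$ to multiples of $1/n$, obtaining $\tilde g$, and put
\[
\tilde Y_g(x)=S_n(\tilde g-f)(x1^\infty)-\lfloor nP_g'(s_g)\rfloor .
\]
Counting trees and rounded values shows that there are at most $\exp(Cn^{q_\gamma}\log n)$ different statistics $\tilde Y_g$. Moreover $Y_g-\tilde Y_g=S_n(g-g^{[n]})+O(1)$. So Lemma \ref{fine} and convexity give, uniformly in $g$ and $|\lambda|\le1$,
\[
\int e^{\lambda(Y_g-\tilde Y_g)}d\nu_g\le\exp(Cn^{q_\gamma}).
\]
Let $T$ accept $H_0$ when $\tilde Y_g\le u_n:=C'n^{q_\gamma}\log n$ for all $g$. By \eqref{tilt} and the last inequality,
\[
\mu_0(\tilde Y_g>u_n)\le e^{-n\gamma-s_gu_n+Cn^{q_\gamma}},\qquad\int T\,d\mu^g\le e^{-nE_\gamma(g)+u_n+Cn^{q_\gamma}} .
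\]
For $C'$ large, a union bound shows that $T$ has size at most $e^{-n\gamma}$. This proves the upper bound.

\medskip\noindent{\bf The lower bound.}
Fix $g_0$ with $|g_0|_\theta<R$, put $\nu=\nu_{g_0}$, and fix $0<q'<q(\nu)$. By continuity, $q'$ can be made arbitrarily close to $q_\gamma$. It therefore suffices to show that $\Delta_n^\gamma\ge n^{q'-o(1)}$. From now on $p_w$ and $r_w$ refer to $\nu$.

\emph{A large family of alternatives.} Let $k=\lfloor q'\log n/h(\nu^*)\rfloor$ and $L=\lceil\sqrt k\rceil$. The $\nu^*$-probability that $x|k$ contains $1^L$ tends to zero. By the Shannon-McMillan theorem for $\nu^*$, there are $N=n^{q'+o(1)}$ words $v$ of length $k$ that avoid $1^L$ and have $r_v=n^{-q'/q(\nu)+o(1)}$. Let $\mathcal S$ consist of the corresponding words $1^L2v2$, of length $k'=k+L+2$. They satisfy $nr_w\ge n^c$, and occurrences of words of $\mathcal S$ at different positions cannot overlap. For $\eps\in\{0,1\}^{\mathcal S}$ put
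\[
g_\eps=g_0+(R-|g_0|_\theta)\,\theta^{k'}\sum_{w\in\mathcal S}\eps_w\I_w\in\B .
\]
Let $s_\eps,\nu_\eps,Y_\eps$ be the objects attached to $g_\eps$ at the slightly larger exponent $\gamma_n=\gamma+N/(2n)$. Then $s_\eps\to s_{g_0}$ uniformly in $\eps$. By the pigeonhole principle, there is a set $\mathcal C$ of at least $2^N/n$ vectors $\eps$ whose $s_\eps$ lie within $1/n$ of one number $s$.

\emph{Half of the sample identifies $\eps$.} Let $n_1=\lfloor n/2\rfloor$. For distinct $\eps,\eps'\in\mathcal C$ put $A=\log J_0+s(g_\eps-f)$, define $A'$ likewise, and let $\varphi=A-A'$. By \eqref{gibbs},
\[
\sum_{|x|=n_1}\sqrt{\nu_\eps[x]\nu_{\eps'}[x]}\le C\exp\Big(n_1\Big[P\Big(\frac{A+A'}2\Big)-\frac{P(A)+P(A')}2\Big]\Big).
\]
Along the segment from $A'$ to $A$, the second derivative of the pressure is the asymptotic variance of $\varphi$ under the corresponding equilibrium probability $\mu$. Since there are no overlaps, \eqref{mix} shows that this variance equals
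\[
\int\varphi^2d\mu+O\Big(k'\Big(\int|\varphi|\,d\mu\Big)^2\Big)\ge\big(1-Ck'\mu[1^L]\big)\int\varphi^2d\mu\ge\frac12\int\varphi^2d\mu .
\]
By \eqref{gibbs}, $\mu[w]\ge n^{-o(1)}p_w$ for $w\in\mathcal S$. So the sum above is at most $C\exp(-n^c\,d_H(\eps,\eps'))$, where $d_H$ is the Hamming distance.

Let $B_\eps$ be the set of words $x$ of length $n_1$ with $\nu_\eps[x]>\nu_{\eps'}[x]$ for every other $\eps'\in\mathcal C$. These sets are disjoint, and
\[
1-\nu_\eps(B_\eps)\le C\big((1+e^{-n^c})^N-1\big)\longrightarrow0 .
\]

\emph{The other half brings $Y_\eps$ near zero.} Let $B'_\eps$ be the set of words $x$ of length $n$ with $x|n_1\in B_\eps$ and $|Y_\eps(x)|\le C_1$. We claim that, for $C_1$ large,
\begin{equation}\label{slab}
\nu_\eps(B'_\eps)\ge c/n .
\end{equation}
Write $x=x'x''$ with $|x'|=n_1$, so that $Y_\eps(x)=Y_\eps(x')+Y_\eps(x'')+O(1)$. By Chebyshev's inequality there is $C_2$ such that the $x'\in B_\eps$ with $|Y_\eps(x')|\le C_2\sqrt n$ have $\nu_\eps$-probability at least $1/2$.

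For fixed real $\lambda$ and large $n$, \eqref{gibbs} and the bounds on $P_g''$ place the $\nu_\eps$-mean of $\exp(\lambda Y_\eps(x'')/\sqrt n)$ between $ce^{c\lambda^2}$ and $Ce^{C\lambda^2}$. By the Paley-Zygmund inequality with $|\lambda|$ large, each of the two events $\pm Y_\eps(x'')>C_2\sqrt n$ has probability at least $c$.

Take two independent copies of $x''$, and turn one into the other a symbol at a time, from left to right. Each step changes $Y_\eps$ by $O(1)$. So, for any given $|y|\le C_2\sqrt n$, with probability at least $c^2$ some intermediate word has $|Y_\eps+y|\le C$. By \eqref{dist} with $w$ empty, the law of each intermediate word is at most $C$ times that of $x''$. Hence $\nu_\eps(|Y_\eps(x'')+y|\le C)\ge c/n$. Taking $y=Y_\eps(x')$ and using \eqref{dist} once more proves \eqref{slab}.

\emph{Conclusion.} Let $T$ have size at most $e^{-n\gamma}$. Suppose that $\int_{B'_\eps}(1-T)\,d\nu_\eps\ge\frac12\nu_\eps(B'_\eps)$ for every $\eps\in\mathcal C$. The sets $B'_\eps$ are disjoint, so by \eqref{tilt} and \eqref{slab} the size would be at least $c\,2^Nn^{-2}e^{-n\gamma-N/2}$. This is impossible for large $n$, since $\log2>1/2$. So $\int_{B'_\eps}T\,d\nu_\eps\ge c/n$ for some $\eps$. By \eqref{tilt} and \eqref{slope},
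\[
\int T\,d\mu^{g_\eps}\ge\frac cn\,e^{-nE_{\gamma_n}(g_\eps)}\ge\frac cn\,e^{-nE_\gamma(g_\eps)+cN}.
\]
Thus $\Delta_n^\gamma\ge cN-O(\log n)=n^{q'+o(1)}$, and Theorem C follows. \qed

\section{An Example}\label{example}

By \eqref{bowen}, the transition in Theorem A occurs at $\theta_c=\exp(-P(\frac12\log J_0))$. If $\mu_0$ is a Markov probability with positive transition matrix $(p_{ij})$, then $1/\theta_c$ is the spectral radius of $(\sqrt{p_{ij}})$. For the null hypothesis in the example of \cite{FLL}, whose matrix has columns $(\frac14,\frac34)$ and $(\frac12,\frac12)$, this gives $\theta_c\approx0.718$.

Now let $\mu_0$ be the probability of maximal entropy. Then
\[
q(\mu_0)=\frac{\log d}{\log d+2\log(1/\theta)},\qquad\theta_c=d^{-1/2}.
\]
At $\theta=\theta_c$ we have $\kappa=1$ and $\mu_0^*=\mu_0$. So, for every $\mu_1$ and every $\alpha\in(0,1)$,
\[
\Delta_n(\alpha,\B)=\Big(\frac{R(\sqrt d-1)}{2\sqrt{2\pi}\,\log d}+o(1)\Big)\sqrt n\,\log n .
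\]
For $\nu\ne\mu_0$ and $0<q<1$, strict convexity of the pressure gives $P(q\log J_\nu)<(1-q)\log d$. Hence $q_\gamma<q(\mu_0)$ for every $\theta$. For this null hypothesis, the loss at an exponentially small size is thus smaller, by a power of $n$, than the loss at a fixed size.

\end{document}
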